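# Coverage Implies Mixing: The Price of Dropping Ergodicity in Average Reward Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of Kar and Singh (2025) for average reward reinforcement learning in continuous spaces rests on four assumptions: an $L_p$-Lipschitz transition kernel, transition densities of slope at most $C_p$, stationary densities of at least $\kappa$, and uniform ergodicity. We show that the fourth follows from the second and third. In state dimension $m$, every policy mixes within order $C_p^{2m/(m+1)}/\kappa^2$ steps, and this order is attained. We then determine the largest possible span of the relative value function. It is an explicit quantity $\mathsf H(L_p,C_p,\kappa)$, the electrical resistance of a family of nested shells. Finally, we show that for large $T$ the minimax regret has order $L_p^{d/(d+2)}(\mathsf HT)^{(d+1)/(d+2)}$, where $d$ is the state-action dimension. The upper and lower bounds match up to factors that depend only on the dimensions, with no logarithmic gap.

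## 1 Introduction

In average reward reinforcement learning (RL), an agent controls an unknown Markov decision process (MDP) along a single trajectory. There are no resets, so every regret bound needs to limit how long a mistake can matter. In continuous spaces this is usually done by assuming a bound on the mixing time or on the span of the relative value function.

Let $m$ be the dimension of the state space and $d$ that of the state-action space. Kar and Singh (2025) bound the regret of their algorithm ZoRL by $\tilde O(T^{1-1/d_{\rm eff}})$, where $d_{\rm eff}=2m+d_z+3$ and $d_z\le d$ is a zooming dimension. They assume uniform ergodicity. They also assume smooth transition densities, to estimate the kernel, and *coverage*, a lower bound on stationary densities, to control extended value iteration.

The last two assumptions are stronger than these roles suggest. A chain that fails to mix has states that feed separate parts of the state space. Smooth densities must fade where those parts meet, and coverage forbids this. The current work makes the observation quantitative and finds the best worst-case regret obtainable from the remaining three assumptions.

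### 1.1 Contributions

1. *Ergodicity is redundant.* Smooth densities and coverage imply uniform ergodicity, with a sharp bound on the mixing time (Theorem 3.1). Assumption 2.2 of Kar and Singh (2025) can therefore be deleted from their Theorem 4.4.

2. *The worst-case span.* We determine it jointly in $L_p$, $C_p$ and $\kappa$ (Theorem 3.2). The table gives special cases. For fixed $L_p,C_p$ and small $\kappa$, the worst span grows as $1/\kappa$, whereas the worst mixing time grows as $1/\kappa^2$.

   | Regime | Order of $\mathsf H$ |
   |---|---|
   | $m=1$ | $\min\{L_p^2,\ L_p\sqrt{C_p},\ C_p/\kappa\}/\kappa$ |
   | $m=2$, $C_p\ge L_p^3$ | $L_p^2\log L_p/\kappa$ |
   | $m\ge3$, $C_p\ge L_p^{m+1}$ | $L_p^m/\kappa$ |
   | $L_p\ge C_p/\kappa$ | $C_p^{2m/(m+1)}/\kappa^2$ |

3. *Minimax regret.* Every algorithm has regret at least of order $L_p^{d/(d+2)}(\mathsf HT)^{(d+1)/(d+2)}$ on some MDP that satisfies all four assumptions, and we give an algorithm that attains this order (Theorem 5.1). The worst-case value of $d_{\rm eff}$ thus falls from $2m+d+3$ to $d+2$, and neither this exponent nor the dependence on $L_p,C_p,\kappa$ can be improved.

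The regret result concerns the worst case and large $T$. We do not claim that our algorithm adapts to $d_z$ or is computationally efficient.

### 1.2 Past Works

*Non-episodic RL.* Ortner and Ryabko (2012), Lakshmanan et al. (2015) and Qian et al. (2019) treat continuous states with a span bound as an input. The model-based algorithm of Kar and Singh (2024) assumes smooth densities, coverage and ergodicity together. For finite MDPs, the optimal dependence on the span is known (Zhang and Ji, 2019; Zamir et al., 2026). We know of no earlier work that computes the worst span or mixing time from smoothness and coverage, or that gives matching regret bounds for this class.

*Lipschitz bandits and episodic MDPs.* The exponent $(d+1)/(d+2)$ is familiar from contextual bandits (Slivkins, 2014) and episodic RL (Cao and Krishnamurthy, 2020; Sinclair et al., 2023). Hu and Simchi-Levi (2026) find the episodic minimax exponent for Sobolev models. Our regret lower bound combines the usual hidden bumps with the rare transitions of Jaksch et al. (2010), inside a new bottleneck construction. Our algorithm borrows reference value functions (Sidford et al., 2018), total variance arguments (Azar et al., 2017), and the idea of removing logarithms by allowing optimism to fail slightly (Audibert and Bubeck, 2009).

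*Markov chains.* Deriving mixing from overlapping transitions and geometry is classical for reversible samplers (Lovász and Simonovits, 1993). Our chains need not be reversible, and our policies may be discontinuous. We use the time reversal as in Fill (1991) and a Nash-type iteration as in Diaconis and Saloff-Coste (1996). Adding resistances over nested cuts is due to Nash-Williams (1959). The split between $m=1$, $m=2$ and $m\ge3$ mirrors the resistance of grids (Chandra et al., 1996).

## 2 Problem Setup

**Notation.** We write $|\cdot|$ for the maximum norm, $\lambda$ for Lebesgue measure, $\operatorname{sp}(f)=\sup f-\inf f$, and $\operatorname{clip}(x)=\min\{1,x^+\}$. A measure and its density share a symbol. We use $\|\mu-\nu\|_{TV}=\sup_E|\mu(E)-\nu(E)|$, so that $|\mu(f)-\nu(f)|\le\|\mu-\nu\|_{TV}\operatorname{sp}(f)$ for probability measures.

The constants $K,K_0,K_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $m$ and $d$. The symbols $O$ and $o$ refer to $T\to\infty$. They may depend on $L_p,C_p,\kappa$, but not otherwise on the MDP.

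Let $\mathcal S=[0,1]^m$ and $\mathcal A=[0,1]^{d-m}$, with $1\le m<d$, and write $z=(s,a)$. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is continuous and, as for ZoRL, known. The kernel $p$ is unknown, and $Pf(z)=\int f\,dp(z)$. A policy is a Borel map $\phi:\mathcal S\to\mathcal A$. Fix $L_p,C_p\ge1$ and $\kappa\in(0,1]$.

**Assumption 2.1 (Lipschitz continuity).** $\|p(z)-p(z')\|_{TV}\le L_p|z-z'|$ for all $z,z'$.

**Assumption 2.2 (Smooth densities).** Each $p(z)$ has a $C_p$-Lipschitz density $f_z$.

**Assumption 2.3 (Coverage).** Each policy $\phi$ has an invariant distribution $\mu_\phi\ge\kappa\lambda$.

These are Assumptions 2.1(ii), 4.2 and 4.3 of Kar and Singh (2025), with bounded partial derivatives written as a Lipschitz condition. We assume neither that $\mu_\phi$ is unique nor that the chain converges to it. Let $\mathfrak P$ be the set of kernels that satisfy all three.

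The mixing time $t_{\rm mix}$ is the least $t$ such that, for every policy and initial state, the law of $s_t$ is within $1/4$ of $\mu_\phi$ in total variation. The average reward optimality equation (AROE) is
$$J^\star+h(s)=\max_a\{r(s,a)+Ph(s,a)\}.$$
For a bounded solution $h$, the number $J^\star$ is the optimal average reward. Put $\operatorname{gap}(z)=J^\star+h(s)-r(z)-Ph(z)$. The minimax regret from $s_0=0$ is
$$\mathcal R^\star(T)=\sup_r\ \inf_{\text{algorithms}}\ \sup_{p\in\mathfrak P}\ \mathbb E\Big[TJ^\star-\sum_{t=0}^{T-1}r(z_t)\Big].$$

**Shell resistance.** Define
$$\ell=C_p^{-1/(m+1)},\qquad w=\max\Big\{\frac1{L_p},\frac\kappa{C_p}\Big\},\qquad n=\Big\lfloor\min\Big\{\frac1w,\ \ell^{-m},\ \frac{C_pw}\kappa\Big\}\Big\rfloor\ge1,$$
$$\rho_i=\ell\,i^{1/m}+iw,\qquad\qquad \mathsf H=\sum_{i=1}^n\frac1{\kappa\,w\,\rho_i^{\,m-1}}.\tag{1}$$
Here $\ell$ is the smallest width of a transition density, and $w$ is the smallest thickness of a wall between two regions. The sum describes $n$ nested walls, separated by rooms of volume $\ell^m$. The $i$-th wall has radius $\rho_i$, and coverage forces a flow of about $\kappa w\rho_i^{m-1}$ through it.

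## 3 Mixing Time and Span

**Theorem 3.1.**

(i) Under Assumptions 2.2 and 2.3, $t_{\rm mix}\le K\,C_p^{2m/(m+1)}/\kappa^2$.

(ii) If $L_p,C_p\ge K_0$ and $\kappa\le\min\{1,L_p\ell\}/K_0$, then some $p\in\mathfrak P$ has $t_{\rm mix}\ge C_p^{2m/(m+1)}/(K\kappa^2)$.

By submultiplicativity, the law of $s_t$ is within $2^{-\lfloor t/t_{\rm mix}\rfloor}$ of $\mu_\phi$. This is uniform ergodicity, with the same constants for all policies.

**Theorem 3.2.**

(i) For every $p\in\mathfrak P$ and every upper semicontinuous reward with values in $[0,1]$, the AROE has a solution with $\operatorname{sp}(h)\le K\mathsf H$.

(ii) If $L_p,C_p,1/\kappa\ge K_0$, then for some $p\in\mathfrak P$ and some $4$-Lipschitz reward, every bounded solution has $\operatorname{sp}(h)\ge\mathsf H/K$.

Part (i) uses coverage for only one constant policy. Both upper bounds rest on the next lemma. Its integrals are along a line segment, with length measured in $|\cdot|$.

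**Lemma 3.3.** Let $g$ and $\sigma\ge0$ be bounded Borel functions on $\mathcal S$, and put $I(u)=[g(u)-\sigma(u),\,g(u)+\sigma(u)]$. Suppose that $g(x)+2\sigma(x)\le t_0<t_1\le g(y)-\sigma(y)$.

(a) If $I(u)\cap I(u')=\emptyset$ implies $|u-u'|\ge w_0>0$, then
$$t_1-t_0\le\frac2{w_0}\int_{[x,y]}\sigma\,\mathbf 1\{I\cap(t_0,t_1)\ne\emptyset\}.$$

(b) If $\nu$ is a finite measure on $\mathbb R$, and $I(u)\cap I(u')=\emptyset$ implies $|u-u'|\,\nu(I(u))\ge1$, then
$$(t_1-t_0)^2\le648\;\nu\big((-\infty,t_1)\big)\int_{[x,y]}\sigma^2.$$

In our applications, $I(u)$ contains most of the values that a test function takes one step before or after a visit to $u$. Part (b) uses the fact that these values can change quickly only at levels that carry much stationary mass, and few levels do.

## 4 Algorithm

Let $H=K\mathsf H\ge1$ be the span bound of Theorem 3.2(i). Choose $\delta\asymp(L_p^2HT)^{-1/(d+2)}$ with $1/\delta$ an integer. Choose $\varepsilon=T^{-c}$ with
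$$\frac1{2(d+2)}<c<\frac{d+1}{(d+2)(d+m+2)}.\tag{2}$$
This is possible because $m<d$.

**Estimating the transition kernel.** The algorithm first finds $p_0\in\mathfrak P$ with $\sup_z\|p(z)-p_0(z)\|_{TV}\le\varepsilon$, as described in Lemma C.1. Let $P_0$ be its operator, and let $h_0$ solve its AROE with $\operatorname{sp}(h_0)\le H$. It remains to learn the scalar correction $\theta=(P-P_0)h_0$, which satisfies $|\theta|\le\varepsilon H$. The observation $Y_t=h_0(s_{t+1})-P_0h_0(z_t)$ has conditional mean $\theta(z_t)$.

**Indices.** Tile $\mathcal S\times\mathcal A$ by closed cubes $\zeta$ of side $\delta$, called cells. Put
$$v_\zeta=1+\max_{z\in\zeta}\operatorname{Var}_{p_0(z)}(h_0),\quad \eta_\zeta=L_p\delta\,v_\zeta,\quad N_\zeta=\frac{v_\zeta}{\eta_\zeta^2},\quad b_\zeta(N)=\eta_\zeta\max\Big\{1,\Big(\frac{N_\zeta}N\Big)^{3/4}\Big\}.$$
A cell with no observations has index $\varepsilon H$. For any other cell, let $N$ be the largest power of two not exceeding its number of observations. Its index is the mean of its first $N$ observations plus $b_\zeta(N)$, projected onto $[-\varepsilon H,\varepsilon H]$. Let $\hat\theta(z)$ be the largest index of a cell containing $z$. This function is upper semicontinuous.

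**Algorithm 1.** Compute $p_0$ and $h_0$. Then repeat the following episode until time $T$.

1. Solve the AROE with kernel $p_0$ and reward $r+\hat\theta$.
2. Play a greedy policy. Assign each $Y_t$ to a cell that attains $\hat\theta(z_t)$.
3. End the episode when the count of some cell reaches a power of two.

## 5 Regret Analysis

**Theorem 5.1.** If $L_p,C_p,1/\kappa\ge K_0$, then for all sufficiently large $T$,
$$\frac1K\,L_p^{\frac d{d+2}}(\mathsf HT)^{\frac{d+1}{d+2}}\ \le\ \mathcal R^\star(T)\ \le\ K\,L_p^{\frac d{d+2}}(\mathsf HT)^{\frac{d+1}{d+2}}.$$
Algorithm 1 attains the upper bound. The lower bound holds with a $4$-Lipschitz reward.

*Proof sketch.* For the lower bound, we enclose a rewarding room in the walls of (1). From outside, the agent jumps into the room with probability about $1/\mathsf H$. In each state cube of side $\delta$, one hidden action cube raises this probability by about $L_p\delta$. The increase is worth $L_p\delta\mathsf H$ per step and takes $1/(L_p^2\delta^2\mathsf H)$ trials to detect.

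For the upper bound, Theorem 3.1 implies that every relative value function the algorithm computes is within $O(\varepsilon)$ of $h_0$ in span. Once $\theta$ is accounted for, using $p_0$ in place of $p$ therefore costs only $O(\varepsilon^2)$ per step. What remains is a bandit problem whose noise has average variance of order $H$. The full proof is in Appendix C.

## 6 Conclusion

Smoothness and coverage already imply uniform ergodicity, and together with $L_p$ they determine the worst span and the minimax regret up to dimensional constants. Two questions remain. One is whether the mixing bound improves when $\kappa$ is large compared with $L_p\ell$. The other is how small $T$ may be in Theorem 5.1.

---

**Organization of the Appendix.** Appendix A proves Lemma 3.3 and the upper bounds of Section 3. Appendix B constructs the matching examples. Appendix C proves Theorem 5.1. Appendix D states the known results that we use.

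## A General Results for MDPs

A $C_p$-Lipschitz density with maximum $F$ is at least $F/2$ on a set of volume at least $\min\{1,F/(2C_p)\}^m$. Hence
$$f_z\le B:=2\ell^{-m}\quad\text{for all }z.$$

### A.1 Proof of Lemma 3.3

Put $\Delta=t_1-t_0$, and orient the segment from $x$ to $y$.

(a) Fix $t\in(t_0,t_1)$. Consider the supremum of the points of the segment whose interval lies strictly below $t$. Such points include $x$, and they are at distance at least $w_0$ from every point whose interval lies strictly above $t$, including $y$. So the supremum is followed by an open piece of the segment, of length $w_0$, on which $t\in I$. Thus $\int_{[x,y]}\mathbf 1\{t\in I\}\ge w_0$. Integrate over $t$.

(b) Put $A=\nu((-\infty,t_1))$, which is positive because $I(x)\cap I(y)=\emptyset$. Call $t\in(t_0,t_1)$ *good* if $\nu([t-R,t])\le6AR/\Delta$ for all $R>0$. By (D1), applied to the restriction of $\nu$ to $(-\infty,t_1)$, the good levels have measure at least $\Delta/2$.

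Fix a good $t$. Let $E$ be the set of points of the segment where $g+2\sigma<t$, so that $x\in E$. For $u\in E$, put $R=t-g(u)$ and $\varrho=\Delta/(9AR)$. Then $I(u)\subseteq[t-3R/2,\,t-R/2]$, so $\nu(I(u))\le1/\varrho$.

If $|u'-u|<\varrho$, then $I(u')$ meets $I(u)$, and therefore $g(u')-\sigma(u')\le t-R/2$. In particular $|y-u|\ge\varrho$. If such a point $u'$ lies on the segment but not in $E$, then
$$\sigma(u')\ge R/6\qquad\text{and}\qquad g(u')-\sigma(u')\le t\le g(u')+2\sigma(u').$$
Since $g$ is bounded, $\varrho$ is bounded below on $E$. We can therefore choose $u\in E$ within $\varrho/2$ of $\sup E$. The piece of length $\varrho/2$ that follows $\sup E$ then gives
$$\int_{[x,y]}\sigma\,\mathbf 1\{g-\sigma\le t\le g+2\sigma\}\ \ge\ \frac R6\cdot\frac\varrho2=\frac\Delta{108A}.$$
Integrating over good $t$ yields $3\int_{[x,y]}\sigma^2\ge\Delta^2/(216A)$. ∎

### A.2 Auxiliary Results

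The first lemma is a standard potential estimate (compare Gilbarg and Trudinger, 1983, Section 7.8).

**Lemma A.1.** Let $x\in\mathcal S$ have density at most $1/v$, and let $y\sim\lambda$ be independent of $x$. There is a function $U\ge0$ such that $\mathbb E\int_{[x,y]}F\le\lambda(FU)$ for all Borel $F\ge0$, and
$$U\lesssim v^{1/m-1},\qquad\int_EU^2\,d\lambda\lesssim\int_0^{\lambda(E)}(\tau\vee v)^{2/m-2}\,d\tau\quad\text{for all Borel }E.$$

*Proof.* For fixed $x$, substitute $u=x+\tau(y-x)$. Since $|y-x|\le1$, we have $\tau\ge|u-x|$. Hence
$$\int_{\mathcal S}\Big(\int_{[x,y]}F\Big)dy\le\int_{\mathcal S}F(u)\,|u-x|\int_{|u-x|}^1\tau^{-m-1}\,d\tau\,du\le\int_{\mathcal S}F(u)\,|u-x|^{1-m}\,du.$$
Take $U(u)=\mathbb E|u-x|^{1-m}$. Among densities on $\mathbb R^m$ bounded by $1/v$, this expectation is largest for the uniform density on the cube of volume $v$ centered at $u$. That gives the bound on $U$.

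Similarly, $\int_E|u-x|^{1-m}du\lesssim\lambda(E)^{1/m}$ for every $x$, so $\int_EU\,d\lambda\lesssim\lambda(E)^{1/m}$. The decreasing rearrangement of $U$ at $\tau$ is therefore at most $K(\tau\vee v)^{1/m-1}$, which gives the last bound. ∎

When a policy $\phi$ is fixed, we write $f_s=f_{(s,\phi(s))}$ and $\mu=\mu_\phi$. The density $\mu(y)=\int f_s(y)\,\mu(ds)$ is continuous, so it is at least $\kappa$ everywhere.

**Lemma A.2.** Let $V$, $g$ and $\sigma\ge0$ be bounded Borel functions with
$$\sigma(y)^2\ge\frac4\kappa\int(V(s)-g(y))^2f_s(y)\,\mu(ds)\quad\text{for all }y.$$
If $I(u)\cap I(u')=\emptyset$, then $|u-u'|\;\mu(V\in I(u))\ge\kappa/(2C_p)$.

*Proof.* The measure $\nu_y(J)=\int\mathbf 1\{V(s)\in J\}f_s(y)\,\mu(ds)$ has total mass at least $\kappa$. By Chebyshev's inequality, at most $\kappa/4$ of it lies outside $I(y)$. Hence $\nu_u(I(u))-\nu_{u'}(I(u))\ge\kappa/2$. By Assumption 2.2, this difference is at most $C_p|u-u'|\,\mu(V\in I(u))$. ∎

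### A.3 Proof of Theorem 3.1(i)

Fix a policy and an initial state. Let $P$ be the operator of the chain, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $t\ge0$, let $1+V_t$ be the density of $s_{t+1}$ with respect to $\mu$, and put $\alpha_t=\|V_t\|^2$. Each $V_t$ is bounded, $\alpha_0\le B/\kappa$, and
$$V_{t+1}(y)=\frac1{\mu(y)}\int V_t(s)f_s(y)\,\mu(ds).$$

Apply Lemma A.2 with $V=V_t$, $g=V_{t+1}$, and equality in the condition on $\sigma$. Since $g$ is a conditional expectation of $V$, we have $\lambda(\sigma^2)=4(\alpha_t-\alpha_{t+1})/\kappa$. Lemma 3.3(b), with $\nu=(2C_p/\kappa)\,\mu\circ V^{-1}$, gives
$$|g(x)-g(y)|^2\lesssim\sigma(x)^2+\sigma(y)^2+\frac{C_p}\kappa\int_{[x,y]}\sigma^2\quad\text{for all }x,y.$$
Average over $x\sim f_s$ and $y\sim\lambda$, and use Lemma A.1 with $v=1/B$:
$$|Pg(s)-\lambda(g)|^2\lesssim\Big(B+\frac{C_p}\kappa B^{1-1/m}\Big)\lambda(\sigma^2)\lesssim\frac{\ell^{-2m}}{\kappa^2}\,(\alpha_t-\alpha_{t+1}).$$
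Moreover $\alpha_{t+1}=\mu(V_t\,Pg)\le\operatorname{sp}(Pg)$, because $V_t\mu$ is a difference of two probability measures. Hence
$$\alpha_{t+1}+\alpha_{t+1}^2/R\le\alpha_t,\qquad\text{where }R=K\ell^{-2m}/\kappa^2\ge\alpha_0.$$
It follows by induction that $\alpha_t\le2R/(t+2)$, since $(t+5)(t+2)\ge(t+3)^2$. The law of $s_{t+1}$ is within $\sqrt{\alpha_t}/2$ of $\mu$, so $t_{\rm mix}\le\lceil8R\rceil$. ∎

### A.4 Proof of Theorem 3.2(i)

For $\gamma\in(0,1)$, let $V=\max_a\{r+\gamma PV\}$ be the discounted value function, and put $D=\operatorname{sp}(V)$. Since $0\le(1-\gamma)V\le1$, we have
$$PV(s,a)\le V(s)+1\ \text{ for all }a,\qquad|V(s)-PV(s,a)|\le1\ \text{ for greedy }a.\tag{3}$$
We show that $D\lesssim\mathsf H$.

**Step 1: intervals.** Fix a constant policy. Define
$$e^+(s)=\int(V(y)-V(s))^2f_s(y)\,dy,\qquad e^-(y)=\frac1\kappa\int(V(y)-V(s))^2f_s(y)\,\mu(ds).$$
Take $g=V$ and $\sigma=2\sqrt{e^++e^-}$. With $G=\sup V-V$, invariance and (3) give $\mu(e^+)=2\mu\big(G(G-PG)\big)\le2D$. Therefore
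$$\mathcal E:=\lambda(\sigma^2)\le16D/\kappa.\tag{4}$$

By Chebyshev's inequality, $f_u$ gives mass at least $3/4$ to $\{V\in I(u)\}$. So $\lambda(V\in I(u))\ge3/(4B)$. If $I(u)\cap I(u')=\emptyset$, it also follows that $\|f_u-f_{u'}\|_{TV}\ge1/2$, so $|u-u'|\ge1/(2L_p)$. Together with Lemma A.2, this gives $|u-u'|\ge w/2$.

Thus Lemma 3.3(a) applies with $w_0=w/2$. Lemma 3.3(b) applies with each of the measures
$$\frac{2C_p}\kappa\,\mu\circ V^{-1}\qquad\text{and}\qquad\frac{3B}w\,\lambda\circ V^{-1}.$$

**Step 2: quantiles.** Let $Q(v)=\inf\{t:\lambda(V\le t)\ge v\}$. For $0<v<v'\le3/4$, put $\Delta=Q(v')-Q(v)$. We claim that
$$\Delta^2\lesssim\mathcal E\Big(\frac1v+\frac1{w^2}\int_0^{v'}(\tau\vee v)^{2/m-2}\,d\tau\Big),\tag{5}$$
$$\Delta^2\lesssim\mathcal E\Big(\frac1v+v^{1/m-1}\min\Big\{\frac{Bv'}w,\frac{C_p}\kappa\Big\}\Big).\tag{6}$$

Assume $\Delta>0$, and let $W=\{\sigma>\Delta/4\}$. If $\lambda(W)>v/8$, then $\Delta^2\le128\,\mathcal E/v$ and both claims hold. Otherwise, draw $x$ and $y$ independently and uniformly from $\{V\le Q(v)\}\setminus W$ and $\{V\ge Q(v')\}\setminus W$. These sets have volumes at least $v/2$ and $1/8$.

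Apply Lemma 3.3 with $t_0=Q(v)+\Delta/2$ and $t_1=Q(v')-\Delta/4$, and average using Lemma A.1. In part (a), the indicator vanishes outside $\{V<Q(v')\}\cup W$, a set of volume at most $2v'$. The Cauchy–Schwarz inequality then gives (5). Part (b) gives (6), because $\lambda(V<t_1)\le v'$.

**Step 3: summation.** Put $\Sigma=\kappa\mathsf H$ and $v_i=(\rho_i/16)^m$. Since $\rho_n\le2$, we have $v_n\le1/8$. The terms of (1) are nonincreasing and $w\le\rho_1$, so
$$i\rho_i^{1-m}/w\le\Sigma\quad(1\le i\le n),\qquad1/v_1\lesssim\Sigma.\tag{7}$$
Let $j$ be the largest $i\le n$ with $\ell i^{1/m}\ge iw$, or $j=1$ if there is none. We show that $Q$ increases by at most $K\sqrt{\mathcal E\Sigma}$ on each of three ranges.

- *From $v_1$ to $v_j$, if $j>1$.* Apply (6) along successive doublings of $v$. The increments form geometric series, with total at most $K\sqrt{\mathcal E}\,\big(v_1^{-1/2}+(B\rho_j/w)^{1/2}\big)$. Here $\rho_j\le2\ell j^{1/m}$, so $B\rho_j\lesssim j\rho_j^{1-m}$, and (7) applies.

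- *From $v_j$ to $v_n$, if $j<n$.* For $j<i\le n$ we have $\rho_i\le2iw$. Hence $\rho_j\le4jw$, and by concavity $\rho_i-\rho_{i-1}\le\rho_i/i\le2w$. The second term in the parentheses of (5) is therefore at most
$$\frac K{w^2}\Big(\rho_j^{2-m}+\int_{\rho_j}^{\rho_n}\rho^{1-m}\,d\rho\Big)\lesssim\Sigma.$$

- *From $v_n$ to $3/4$.* If the minimum defining $n$ is $1/w$, then $\rho_n\ge1/2$ and $w^{-2}\le2n/w$, so (5) and (7) suffice. Otherwise $\min\{B/w,C_p/\kappa\}\le4n/w$, so (6) and (7) suffice.

**Step 4: the extremes.** We claim that $Q(v_1)\le V(s)+1+D/4$ for every $s$. Since $\kappa/C_p\le\ell$, we have $\rho_1\le2\max\{\ell,1/L_p\}$. So one of two cases holds.

- If $v_1\le1/(4B)$, every $p(z)$ gives mass at most $1/4$ to $\{V<Q(v_1)\}$. The claim follows from (3) for a greedy action.
- If $v_1\le(4L_p)^{-m}$, use $|V(s')-V(s)|\le1+L_p|s'-s|D$ on the ball of radius $1/(4L_p)$ around $s$. That ball has volume at least $v_1$.

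Thus $Q(3/4)-\inf V\le1+D/4+K\sqrt{\mathcal E\Sigma}$. Steps 2–4 apply equally to $-V$. The two sublevel sets of volume at least $3/4$, for $V$ and for $-V$, intersect. Adding the two bounds and using (4) gives
$$D\le2+D/2+K\sqrt{D\mathsf H}.$$
Since $\mathsf H\gtrsim1$, it follows that $D\lesssim\mathsf H$.

**Step 5: vanishing discount.** The functions $P(V-\inf V)$ are bounded and Lipschitz, uniformly in $\gamma$. Along some sequence $\gamma\to1$ they converge uniformly, and $(1-\gamma)\inf V$ converges. Therefore
$$V-\inf V=\max_a\{r+\gamma P(V-\inf V)\}-(1-\gamma)\inf V$$
converges uniformly to a solution of the AROE with span at most $K\mathsf H$. ∎

### A.5 Stability and Variance

**Lemma A.3.** Let $h,h'$ be bounded solutions of the AROE for one kernel in $\mathfrak P$ and two bounded upper semicontinuous rewards that differ by at most $\eta$. Then $\operatorname{sp}(h-h')\le32\,t_{\rm mix}\,\eta$.

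*Proof.* Shift $u=h'-h$ so that $\sup u=-\inf u=D/2$. Let $\phi,\phi'$ be greedy policies for the two problems. The optimal average rewards differ by at most $\eta$, so
$$P_\phi u-2\eta\le u\le P_{\phi'}u+2\eta.$$
Let $\psi$ follow $\phi'$ on $\{u>0\}$ and $\phi$ elsewhere. Then the positive and negative parts satisfy $u^\pm\le P_\psi u^\pm+2\eta$. Iterating $3t_{\rm mix}$ times gives
$$D/2\le\mu_\psi(u^\pm)+D/16+6t_{\rm mix}\eta.$$
Add these two inequalities and use $\mu_\psi(|u|)\le D/2$. ∎

We also need a variance bound. Let $h$ solve the AROE for a reward in $[0,1]$, with $\operatorname{sp}(h)\le H$, and put $G=\sup h-h$. Then $G(s)-PG(z)\le1$ for every action, so
$$\operatorname{Var}_{p(z)}(h)=P(G^2)(z)-(PG(z))^2\le P(G^2)(z)-G(s)^2+2H.\tag{8}$$

## B Hard Instances

### B.1 Proof of Theorem 3.1(ii)

Let $\ell'=(m+1)^{1/(m+1)}\ell$, $\kappa'=2^{m+2}\kappa$ and $b=\min\{1,L_p\ell'/2\}$. For large $K_0$, we have $\ell'\le1/4$, $2/C_p\le1/4$ and $\kappa'\le1$. Define two probability densities,
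$$q_1(y)=C_p(\ell'-|y|)^+,\qquad q_0(y)=\frac1Z\operatorname{clip}\Big(\kappa'+\frac{C_p}2(|y|-\ell')\Big),$$
where $Z\in[1/2,1]$. Both are $C_p$-Lipschitz, and $q_0+q_1\ge\kappa'$ everywhere.

Let $u_0(s)=(|s|-\ell')^+$ and $u_1(s)=b(1-|s|/\ell')^+$. With $a_1$ the first coordinate of the action, put
$$p(s,a)=(1-a_1)\big[(1-u_0(s))q_0+u_0(s)\lambda\big]+a_1\big[(1-u_1(s))q_1+u_1(s)\lambda\big].$$
Assumptions 2.1 and 2.2 hold.

**Coverage.** Under any policy, the label of the mixture component is a three-state Markov chain. So there is an invariant law $x_0q_0+x_1q_1+x_2\lambda$. If $x_2\ge\kappa$, it is at least $\kappa\lambda$.

Suppose $x_2<\kappa$. The set $\{|s|\le\ell'/2\}$ has $q_1$-mass at least $2^{-m}$, and on it $u_0=0$ and $u_1\ge b/2$. The set $\{|s|\ge1/2\}$ has $q_0$-mass at least $1/2$, and on it $u_1=0$ and $u_0\ge1/4$. Stationarity gives
$$x_0+2x_2/b\ge2^{-m}x_1,\qquad x_1+4x_2\ge x_0/2.$$
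Since $x_2<2b/K_0$, for large $K_0$ both $x_0$ and $x_1$ are at least $2^{-m-2}$. The invariant density is again at least $\kappa$.

**Slow mixing.** Let $E=\{|s|\le\ell'\}$. Play $a_1=0$ on $E$ and $a_1=1$ elsewhere. The next state then has law $q_0$ from $E$, and law $q_1$ from its complement. We have $q_1(E)=1$ and
$$\eta:=q_0(E)\le2\kappa'\cdot m\,\ell'^{\,m-1}\cdot\frac{2\kappa'}{C_p}\lesssim\kappa^2\ell^{2m}.$$
So the chain alternates between $E$ and its complement, except with probability at most $\eta$ per step. The laws at time $t$ from opposite sides are at distance at least $1-2t\eta$. Hence $t_{\rm mix}\ge1/(4\eta)$. ∎

### B.2 Proof of Theorem 3.2(ii)

We choose $K_1$, then $K_2$, then $K_0$ sufficiently large. Put $\bar\ell=K_1\ell$, $\bar w=K_1w$ and $k=1+\lceil n/K_2\rceil$.

**Walls and rooms.** Order the closed grid cubes of side $\bar\ell$ in the positive orthant by their largest integer coordinate, breaking ties lexicographically. Let $D_i$ be the union of the first $i$ cubes. It is closed under decreasing coordinates within the orthant, and it lies in $[0,2\bar\ell i^{1/m}]^m$. Define
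$$\psi_i=\operatorname{clip}\big(i-\operatorname{dist}(\cdot,D_i)/\bar w\big)\quad(1\le i<k),\qquad\psi_0=0,\qquad\psi_k=1.$$
For $i<k$, the support of $\psi_i$ lies in $[0,2K_1\rho_i]^m$. Since $n\le\min\{1/w,\ell^{-m}\}$, our choice of constants places this cube inside $[0,1/4]^m$.

Wherever $\psi_i>0$ we have $\psi_{i+1}=1$, so the *walls* $\{0<\psi_i<1\}$ are disjoint. The functions $\chi_i=\psi_i-\psi_{i-1}$, $1\le i\le k$, form a partition of unity in which only neighbors overlap, and
$$\chi_i\chi_{i+1}=\psi_i(1-\psi_i),\qquad\frac12\sum_i|\chi_i(s)-\chi_i(s')|\le\frac{|s-s'|}{\bar w}.\tag{9}$$

Because $D_i$ is closed under decreasing coordinates, $\operatorname{dist}(y,D_i)=\min_{x\in D_i}\max_j(y_j-x_j)^+$. This has two consequences.

- Outside $D_i$, the distance grows at unit rate in the direction $\mathbf 1=(1,\dots,1)$. So the $i$-th wall has volume at most $m\bar w(2K_1\rho_i)^{m-1}$.
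- For $i<k$, the $i$-th cube translated by $(i-1)\bar w\mathbf 1$ is within $(i-1)\bar w$ of $D_i$, and at least that far from $D_{i-1}$. So $\chi_i=1$ on it. We call it the $i$-th *room*.

**The kernel.** For $i<k$, let $\nu_i$ be the pyramid-shaped density on the $i$-th room. Let $\nu_k$ be the density proportional to $(|s|-1/2)^+$. Choose weights $\omega_i\ge1/(100k)$ with $\omega_1,\omega_k\ge0.49$ and $\sum_i\omega_i=1-3\kappa$. Put
$$\mu=3\kappa\lambda+\sum_i\omega_i\nu_i,\qquad\pi_i=\mu(\chi_i),\qquad q_i=\frac{\chi_i\mu}{\pi_i}=\frac{3\kappa\chi_i+\omega_i\nu_i}{\pi_i}.$$
Since $\pi_i\ge\omega_i$, the density $q_i$ has Lipschitz constant at most $K(\kappa k/\bar w+\bar\ell^{-m-1})$. This is at most $C_p$ for large $K_1$, because $k\le2n\le2C_pw/\kappa$.

Define the conductances and the total resistance by
$$c_i=\mu(\chi_i\chi_{i+1})=3\kappa\,\lambda\big(\psi_i(1-\psi_i)\big),\qquad R=\sum_{i<k}\frac1{c_i}.$$
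The volume bound gives $c_i\lesssim\kappa w\rho_i^{m-1}$. The terms of (1) are nonincreasing, so $R\gtrsim\mathsf H$. Also $R\ge1/(3\kappa)\ge100$.

Call $\beta:\mathcal S\times\mathcal A\to[0,2/R]$ *admissible* if it is $(L_p/2)$-Lipschitz and vanishes for $|s|\le1/2$. For admissible $\beta$, set
$$p_\beta(z)=\sum_i\chi_i(s)\,q_i+\beta(z)(q_1-q_k),\qquad r(z)=\operatorname{clip}(2-4|s|).\tag{10}$$
For $\beta=0$ this is a two-block Gibbs sampler for $\mu$. Each $p_\beta(z)$ is a convex combination of the $q_i$, so Assumption 2.2 holds. Assumption 2.1 follows from (9).

**Coverage.** Under a policy $\phi$, the labels form a birth-and-death chain that moves from $i$ to $i+1$ with probability $c_i/\pi_i$, and back with probability $c_i/\pi_{i+1}$. It has one extra jump, from $k$ to $1$, of probability $b=\int\beta(s,\phi(s))\,q_k(ds)\le2/R$.

Write its stationary law as $(x_i\pi_i)_i$. Balancing the flow across each cut gives $c_i(x_i-x_{i+1})=b\pi_kx_k$. Hence $x_k\le x_i\le3x_k$ for all $i$, and so every $x_i\ge1/3$. The invariant law of the states satisfies
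$$\mu_\phi=\sum_ix_i\chi_i\,\mu\ \ge\ \mu/3\ \ge\ \kappa\lambda.$$
Thus $p_\beta\in\mathfrak P$. The reward vanishes on the support of $\nu_k$, so also $1-J^\star\ge0.49/3$.

**The span.** Let $h$ be a bounded solution of the AROE, and put $h_i=q_i(h)$. On $[0,1/4]^m$ the equation reads $J^\star+h=1+\sum_j\chi_jh_j$. For $i<k$, multiply by $\psi_i=\chi_1+\dots+\chi_i$ and integrate against $\mu$. This gives
$$c_i(h_i-h_{i+1})=(1-J^\star)\,\mu(\psi_i)\ge0.49^2/3>1/13.$$
Dividing by $c_i$ and summing, we obtain, for every admissible $\beta$,
$$\operatorname{sp}(h)\ge h_1-h_k\ge R/13\gtrsim\mathsf H.\tag{11}$$
∎

## C Regret Analysis

### C.1 Proof of the Lower Bound in Theorem 5.1

We use the MDPs (10). In this subsection, $\delta\asymp(K_3L_p^2RT)^{-1/(d+2)}$ with $1/(4\delta)$ an integer, where $K_3$ is large.

Tile $[3/4,1]^m$ by cubes $\xi$ of side $\delta$. Let $A_1,\dots,A_M$ be the open grid cubes of side $\delta$ in $\mathcal A$, so $M=\delta^{m-d}$. Draw independent uniform labels $j(\xi)\in\{1,\dots,M\}$. Let $O=\bigcup_\xi\operatorname{int}(\xi)\times A_{j(\xi)}$, and put
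$$\beta(z)=\frac1R\operatorname{clip}(4|s|-2)+\frac{L_p}4\operatorname{dist}(z,\mathbb R^d\setminus O).$$
The second term is at most $L_p\delta/8$, so $\beta$ is admissible for large $T$.

Let $\xi^\circ$ be the cube concentric with $\xi$ of side $\delta/2$. Call step $t$ a *mistake in $\xi$* if $s_t\in\xi^\circ$ and $a_t\notin A_{j(\xi)}$. By (10),
$$\operatorname{gap}(s,a)=\big(\max_{a'}\beta(s,a')-\beta(s,a)\big)(h_1-h_k).$$
By (11), each mistake therefore has gap at least $RL_p\delta/208$. The expected regret is at least $\mathbb E\sum_t\operatorname{gap}(z_t)-\operatorname{sp}(h)$, and $\operatorname{sp}(h)=O(1)$. So it suffices to show that the expected number of mistakes is at least $T/K$.

**Information.** Fix $\xi$ and all other labels. Let $\mathbb P_j$ be the law of the interaction when $j(\xi)=j$, and let $\mathbb P_0$ be the law with the bump over $\xi$ removed.

The two kernels differ only on $\xi\times A_j$. There they are mixtures of $q_1$ and $q_k$, whose weights on $q_1$ lie in $[1/R,2/R]$ and differ by at most $L_p\delta/8$. By (D4), one visit contributes divergence at most $RL_p^2\delta^2$.

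Only $q_k$ gives mass to $\xi$, and its density there is of order $1$. So $\xi$ is visited at most $KT\delta^m$ times in expectation. By (D4) and Jensen's inequality, for large $K_3$,
$$\frac1M\sum_j\|\mathbb P_j-\mathbb P_0\|_{TV}\le\big(KRL_p^2T\delta^{d+2}\big)^{1/2}\le0.05.$$

**Counting mistakes.** Given the history up to $a_{t-1}$, let $\alpha_{t,j}$ be the probability that the algorithm picks an action in $A_j$ when $s_t$ is drawn from $q_k$ conditioned on $\xi^\circ$. This function of the history does not depend on the instance, and $\sum_j\alpha_{t,j}\le1$. Hence
$$\frac1M\sum_j\mathbb E_j\,\alpha_{t,j}\le\frac1M+0.05.$$

The weight of $q_k$ in $p_\beta(z)$ is at least $\chi_k(s)/2$. So for $t\ge1$, under $\mathbb P_j$, a mistake in $\xi$ has probability at least
$$\tfrac12\,q_k(\xi^\circ)\ \mathbb E_j\big[\chi_k(s_{t-1})-\alpha_{t,j}\big].$$
Since $\chi_k\ge1-r$ and $1-J^\star\ge0.16$, the AROE gives $\sum_t\mathbb E_j\chi_k(s_{t-1})\ge0.16T-O(1)$ for every algorithm.

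Averaging over $j$, the expected number of mistakes in $\xi$ is at least $T\delta^m/K$ for large $T$. There are $(4\delta)^{-m}$ cubes. Some choice of labels therefore has expected regret
$$\gtrsim RL_p\delta T\gtrsim L_p^{d/(d+2)}(\mathsf HT)^{(d+1)/(d+2)}.\qquad∎$$

### C.2 Proof of the Upper Bound in Theorem 5.1

**Lemma C.1.** In $O(\varepsilon^{-(d+m+2)}\log^2T)$ steps one can find $p_0\in\mathfrak P$ such that $\sup_z\|p(z)-p_0(z)\|_{TV}\le\varepsilon$ with probability at least $1-1/T$, for large $T$.

*Proof.* Use grids of mesh $x=1/\lceil2(1+L_p+C_p)/\varepsilon\rceil$, and put $N=\lceil x^{-m-2}\log T\rceil$. By Theorem 3.1(i), after a block of $O(\log T)$ plays of one action, the state lies in any given grid cube with conditional probability at least $\kappa x^m/2$.

Play the center of each action cube for $\lceil4N/(\kappa x^m)\rceil+1$ blocks. By a Chernoff bound, a given state-action cube receives fewer than $N$ visits with probability at most $e^{-N/4}$.

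For each state-action cube, form the histogram density of the first $N$ next states on the state grid. Apply Azuma's inequality to each of the $2^{x^{-m}}$ unions of state cubes. Except with probability $2^{x^{-m}}e^{-Nx^2/2}$, the histogram is within $x$ in total variation of the average of the binned transition laws at those visits. The total failure probability is at most $1/T$ for large $T$.

By Assumptions 2.1 and 2.2, the histogram is then within $(1+L_p+C_p)x\le\varepsilon/2$ of $p(z)$ throughout the cube. Let $p_0$ be any member of $\mathfrak P$ with the same property, or an arbitrary member if there is none. ∎

Call a quantity *negligible* if it is $o(T^{(d+1)/(d+2)})$. By (2), the cost of Lemma C.1 and the quantity $\varepsilon^2T$ are negligible. So is the number of episodes, which is $O(\delta^{-d}\log T)$. Failure in Lemma C.1 adds at most $1$ to the expected regret. From now on we condition on a successful first stage.

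**Regret decomposition.** Let $\hat\theta_t$ be the index function in force at time $t$, and let $(J_t,u_t)$ be the corresponding solution of the AROE. It exists by Theorem 3.2(i), after rescaling the reward. Let $h$ solve the true AROE with $\operatorname{sp}(h)\le H$. It also solves the AROE for $p_0$ with reward $r+(P-P_0)h$. So Lemma A.3 gives
$$\operatorname{sp}(u_t-h_0)=O(\varepsilon),\qquad\operatorname{sp}(h-h_0)=O(\varepsilon).\tag{12}$$
Since the action is greedy,
$$J_t-r(z_t)=(\hat\theta_t-\theta)(z_t)+\big[Pu_t(z_t)-u_t(s_t)\big]+(P_0-P)(u_t-h_0)(z_t).$$
The last term is $O(\varepsilon^2)$. In expectation, the bracket telescopes within episodes and contributes $O(1)$ per episode. Up to negligible terms, the expected regret is therefore at most
$$\underbrace{\mathbb E\sum_t(\hat\theta_t-\theta)(z_t)}_{(a)}\ +\ \underbrace{\mathbb E\sum_t(J^\star-J_t)}_{(b)}.$$

**Concentration.** By (12) and Assumption 2.1, the variances of $h$ and $h_0$ under $p(z)$ and $p_0(z')$, for $z,z'\in\zeta$, all differ by $O(\varepsilon+\delta)$. So for large $T$ and all $z\in\zeta$,
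$$\operatorname{Var}_{p(z)}(h_0)\le v_\zeta\le2+\min\big\{\operatorname{Var}_{p(z)}(h),\ \operatorname{Var}_{p_0(z)}(h_0)\big\}.\tag{13}$$

Let $M_{\zeta,N}$ be the sum of $Y_t-\theta(z_t)$ over the first $N$ steps assigned to $\zeta$, or over all of them if there are fewer. Put $X_{\zeta,N}=\big(|M_{\zeta,N}|/N-b_\zeta(N)\big)^+$. The function $\theta$ varies by at most $2L_pH\delta$ on a cell. So for $z\in\zeta$, the index of $\zeta$ based on $N$ observations satisfies
$$-X_{\zeta,N}-2L_pH\delta\ \le\ \text{index}-\theta(z)\ \le\ 2b_\zeta(N)+X_{\zeta,N}+2L_pH\delta.\tag{14}$$
The projection preserves these bounds, because $|\theta|\le\varepsilon H$.

If $N<H^2$, then $b_\zeta(N)\ge H$ for large $T$, so $X_{\zeta,N}=0$. If $N\ge H^2$, then (D2) and (13) give $\mathbb EM_{\zeta,N}^4\lesssim N^2v_\zeta^2$. Using $(x-b)^+\le x^4/b^3$, we get
$$\mathbb EX_{\zeta,N}\lesssim\eta_\zeta\min\big\{(N/N_\zeta)^{1/4},\ (N_\zeta/N)^2\big\}.$$
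Note that $\eta_\zeta N_\zeta=1/(L_p\delta)$. Summing over powers of two gives
$$\sum_N\mathbb EX_{\zeta,N}\lesssim\eta_\zeta,\qquad\sum_NN\,\mathbb EX_{\zeta,N}+\sum_{N\le N_\zeta}N\,b_\zeta(N)\lesssim\frac1{L_p\delta}.\tag{15}$$

**Bounding (a).** First visits to cells contribute a negligible amount. An index based on $N$ observations is used for at most $N$ steps assigned to its cell, and $b_\zeta(N)=\eta_\zeta$ for $N>N_\zeta$. Let $\zeta_t$ be the cell assigned at time $t$. By (14) and (15), the remaining steps contribute at most
$$\frac{K\delta^{-d}}{L_p\delta}+2L_pH\delta T+2L_p\delta\ \mathbb E\sum_tv_{\zeta_t}.$$
By (13) and (8), $\mathbb E\sum_tv_{\zeta_t}\le2T+2HT+H^2$.

**Bounding (b).** Let $\phi^\star$ be greedy for the true AROE. Let $\nu$ be the stationary law of $(s,\phi^\star(s))$ under $p_0$. It does not depend on observations made after the first stage. On the graph of $\phi^\star$, (12) gives
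$$r+\theta+P_0h=r+Ph+(P-P_0)(h_0-h)=J^\star+h+O(\varepsilon^2).$$
Integrating against $\nu$ gives $\nu(r+\theta)=J^\star+O(\varepsilon^2)$. Also $J_t\ge\nu(r+\hat\theta_t)$, because $J_t$ is optimal for $p_0$ and $r+\hat\theta_t$.

Fix a cell $\zeta(z)$ containing each $z$. A cell without observations has index at least $\theta$, so (14) and (15) yield
$$\mathbb E[J^\star-J_t]\le2L_pH\delta+KL_p\delta\int v_{\zeta(z)}\,\nu(dz)+O(\varepsilon^2).$$
By (13) and by (8) for $(p_0,h_0)$, the integral is at most $2+2H$.

Adding (a) and (b), the expected regret is at most $K\big(L_pH\delta T+\delta^{-d-1}/L_p\big)$ plus negligible terms. The choice of $\delta$ in Section 4 gives the upper bound. ∎

## D Useful Results

**(D1) Hardy–Littlewood maximal inequality.** Let $\nu$ be a finite measure on $\mathbb R$ and let $c>0$. The points that lie in some interval $J$ of positive length with $\nu(J)>c\,\lambda(J)$ form a set of measure at most $3\nu(\mathbb R)/c$.

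**(D2) Rosenthal's inequality** (Burkholder, 1973). Suppose $N$ martingale differences are bounded by $H$ and have conditional variances at most $v$. Then their sum has fourth moment at most $K(N^2v^2+NH^2v)$.

**(D3) Measurable selection** (Bertsekas and Shreve, 1978, Proposition 7.33). If $F$ is bounded and upper semicontinuous on $\mathcal S\times\mathcal A$, then $\max_aF(\cdot,a)$ is upper semicontinuous and is attained by a Borel policy. Under Assumption 2.1, $Pf$ is continuous for every bounded Borel $f$. Hence the discounted value functions and greedy policies used above exist.

**(D4) Divergence bounds.** For a fixed algorithm, the divergence between the laws of the interaction under $p$ and $p'$ is $\mathbb E_p\sum_t\mathrm{KL}(p(z_t)\,\|\,p'(z_t))$. Two mixtures of the same two distributions, with weights $x$ and $y$, have divergence at most $(x-y)^2/(y(1-y))$. Pinsker's inequality states that $\|\mathbb P-\mathbb Q\|_{TV}^2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)/2$.
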